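\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newcommand{\Luka}{\L{}ukasiewicz }
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Extracting Optimal Circuits in Many-Valued Logic from Deep Neural Networks in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that deep rectified linear unit (ReLU) networks can be translated efficiently and optimally into \Luka infinite-valued logic. A deterministic polynomial-time algorithm turns every network with rational weights into a circuit over the connectives $\oplus$ and $\lnot$ that is a best uniform approximation of the network among all formulae, of whatever length. Optimality holds simultaneously on all polyhedra of a prescribed bit size. In particular, the circuit is exact whenever some formula is. We further show that division and real scalars reduce the size of \Luka circuits at most polynomially, whereas division by two can reduce the length of formulae exponentially.
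\end{abstract}

\section{Introduction and Contributions}

\IEEEPARstart{A}{ logical} description of a trained neural network is of use only if it is small enough to be written down. Zhang and B\"olcskei~\cite{ZB24} proposed to regard ReLU networks as the circuits of \Luka infinite-valued logic, hereafter called many-valued (MV) logic. They showed that networks $[0,1]^n\to[0,1]$ with integer weights realize exactly the truth functions of this logic, and they gave an algorithm that extracts a formula from such a network.

This correspondence concerns expressive power and does not control size. A truth value lies in $[0,1]$, while a neuron can take values exponential in the depth of the network. The algorithm in~\cite{ZB24} spends about $B$ truth values on a neuron of magnitude $B$, so its output can be exponentially large even if repeated subformulae are stored only once. Moreover, training does not produce integer weights. Other weights are accommodated in~\cite{ZB24} by adding division or real scalars to the logic, which leaves open what MV logic itself can say about a trained network. We therefore ask:
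\begin{enumerate}
\item If a small ReLU network realizes a truth function of MV logic, does this function have a small circuit in MV logic?
\item Given an arbitrary trained network, can its best description in MV logic be found efficiently?
\end{enumerate}

We answer both questions in the affirmative. Our main result, Theorem~\ref{thm:main}, is a deterministic polynomial-time algorithm that accepts a network with rational weights, of any depth and input dimension, and returns a circuit over $\oplus$ and $\lnot$. No formula approximates the network better than this circuit does, either on the whole cube or on any polyhedron of a prescribed bit size. This is possible even though computing the optimal error is NP-hard. Theorems~\ref{thm:recover} and~\ref{thm:real} extend exact extraction to networks that only approximate a truth function and to networks with real weights. ReLU networks and MV circuits are thus polynomially equivalent representations of truth functions.

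The reuse of subformulae is essential to these results. Theorem~\ref{thm:sep} exhibits truth functions that have formulae of size $k^{O(1)}$ if division by two is allowed, and require length $2^{\Omega(\sqrt{k})}$ otherwise.

The closest earlier result is the polynomial-time construction of Preto and Finger~\cite{PF26}. It represents a network implicitly, through auxiliary variables whose values are fixed by satisfiability constraints. Our circuits compute their output from the input alone. To the best of our knowledge, no polynomial bound for such an explicit translation was known, even for integer weights. Section~\ref{sec:review} compares the results in more detail and identifies the techniques we borrow.

\section{MV Logic and MV Circuits}\label{sec:basic}

We write $\rho(t)=\max\{0,t\}$ and $\sigma(t)=\min\{1,\rho(t)\}$. The connectives of MV logic~\cite{CDM} act on $[0,1]$ by
\[
x\oplus y=\min\{1,x+y\},\qquad \lnot x=1-x .
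\]
They define $1=\lnot0$, $x\odot y=\rho(x+y-1)$, $x\ominus y=\rho(x-y)$, and $x\wedge y=\min\{x,y\}$. An \emph{MV term} is an expression built from variables and $0$ by $\oplus$ and $\lnot$. Its \emph{length} is its number of variable occurrences. We use the same symbol for a term and its truth function. By McNaughton's theorem~\cite{McN}, the truth functions are exactly the continuous piecewise linear functions $[0,1]^n\to[0,1]$ with integer coefficients, called \emph{McNaughton functions}. Adding the connectives $\delta_i x=x/i$, $i\in\mathbb N$, gives the \emph{DMV terms} of Rational \Luka logic~\cite{Gerla}. Adding $x\mapsto rx$ for all real $r\in[0,1]$ gives \emph{RMV terms}~\cite{DL}.

\begin{definition}
An \emph{MV circuit} is a sequence of gates that starts with $x_1,\dots,x_n,0$ and in which each further gate applies $\oplus$ or $\lnot$ to earlier gates. Its output is the last gate and its \emph{size} is the number of gates. DMV and RMV circuits are defined likewise. A \emph{group circuit} starts with $x_1,\dots,x_n,1$ and applies the operations $y+y'$, $-y$, and $\rho(y)$ to real numbers.
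\end{definition}

An MV circuit is thus an MV term in which subterms may be named and reused. Group circuits compute minima, maxima, and absolute values with $O(1)$ gates, and multiply by a fixed $b$-bit integer with $O(b)$ gates. A \emph{ReLU network} with $L$ layers is a composition $\Phi=W_L\circ\rho\circ\dots\circ\rho\circ W_1$ of affine maps $W_\ell$ and componentwise applications of $\rho$. Its \emph{weights} are all the entries of its matrices and bias vectors. If they are rational, $|\Phi|$ denotes their total binary length.

Throughout, $N=n+1$ and $\hat x=(1,x_1,\dots,x_n)$, with coordinates numbered from $0$. The Euclidean norm is denoted by $\|\cdot\|$. For a rational point $p$, let $\den(p)$ be the least common denominator of its coordinates. Every MV term $\tau$ satisfies $\tau(p)\in\den(p)^{-1}\Z$. Hence, for every function $F$,
\begin{equation}\label{eq:obstruction}
|\tau(p)-F(p)|\ \ge\ e_F(p):=\dist\big(F(p),\den(p)^{-1}\Z\big).
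\end{equation}

\begin{definition}
A \emph{$b$-polyhedron} is a nonempty finite union of sets of the form $\{x\in[0,1]^n: h_j\cdot\hat x\ge0 \text{ for all } j\}$, where $h_j\in\Z^N$ and $\|h_j\|_\infty\le2^b$.
\end{definition}

There is no bound on the number of sets or inequalities. Examples are the cube, its faces, and every nonempty set of points with denominators at most $2^b$.

\section{Extraction of optimal MV circuits from ReLU networks}\label{sec:extract}

Our main result says that a single small circuit attains the bound~\eqref{eq:obstruction} on all $b$-polyhedra.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given a ReLU network $\Phi:[0,1]^n\to[0,1]$ with rational weights and $b\in\mathbb N$, returns in time polynomial in $|\Phi|+b$ an MV circuit $C$ such that, for every $b$-polyhedron $R$,
\begin{equation}\label{eq:main}
\max_{x\in R}|C(x)-\Phi(x)|=\min_{\tau}\max_{x\in R}|\tau(x)-\Phi(x)|=\sup_{p\in R\cap\Q^n}e_\Phi(p).
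\end{equation}
The minimum is over all MV terms. In particular, if $\Phi$ agrees on $R$ with some MV term, then $C=\Phi$ on $R$.
\end{theorem}

For example, let $\Phi(x)=x/2$. The error of $C$ is $1/2$ on $[0,1]$ and $1/4$ on $[0,1/2]$. At a reduced fraction $a/d$ with $d\le 2^b$, it is $0$ for even $a$ and $1/(2d)$ for odd $a$. In general, large errors occur only near points of small denominator. Applying~\eqref{eq:main} to dyadic cubes of side $2^{-b}$ shows that $|C(x)-\Phi(x)|\le2^{-b/3}$ unless $x_1$ is within $2^{-b}$ of a fraction with denominator at most $2^{b/3}$. The exceptional set has measure at most $4\cdot2^{-b/3}$.

The algorithm never computes the value of~\eqref{eq:main}, which is an NP-hard task. Indeed, interpret a Boolean formula $\varphi$ in conjunctive normal form through $\min$, $\max$, and $1-x$, and take $\Phi=\rho(\varphi-1/2)$. The optimal error on the cube is $1/2$ if $\varphi$ is satisfiable and $0$ otherwise.

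We prove Theorem~\ref{thm:main} in four steps. The first two provide a way of programming MV circuits, the third supplies two programs, and the fourth combines them. The lemmas are proved in Appendices~\ref{app:hats}--\ref{app:approx}.

\textit{Step 1}: Carry out unbounded arithmetic with truth values.

\begin{lemma}\label{lem:hats}
Let a group circuit of size $s$ compute $y(x)$, and let $k\in\mathbb N$ be such that all its gates are bounded in magnitude by $2^k$ on $[0,1]^n$. An MV circuit of size $O(sk)$ computing $\sigma(y(x))$ can be constructed in time polynomial in $s+k$. The choice $k=s$ is always admissible.
\end{lemma}

The idea is to write a real number as a convex combination of two adjacent integers, one even and one odd, and to store the binary digits of each integer multiplied by its weight. For instance, $5.25=\frac14\cdot6+\frac34\cdot5$ is stored as
\[
\big(\tfrac14;\ \tfrac14,\tfrac14,0\big),\qquad\big(\tfrac34;\ \tfrac34,0,\tfrac34\big).
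\]
Digits change only where their weight vanishes, so this code is continuous. Each gate is replaced by a block acting on codes, and the architecture is preserved. For integer weights this step already gives exact extraction: a network with $L$ layers and $s$ weights of $b$ bits each yields an MV circuit of size $O(sbL(b+\log s))$.

\textit{Step 2}: Simulate discrete algorithms that inspect their input at several scales. To reproduce a function exactly, we must handle inputs arbitrarily close to its breakpoints, for which no fixed number of digits of $x$ suffices. The following model allows an algorithm to magnify small quantities.

\begin{definition}\label{def:zoom}
A \emph{zooming procedure} with $T$ rounds and precision $P$ runs on $x\in[0,1]^n$ as follows. Set $z_0=\hat x$. In round $t=0,\dots,T-1$, let $r_t=\|z_t\|_\infty$. If $r_t=0$, the run ends. Otherwise the procedure receives a \emph{reading}, which may be any $a_t\in\Z^N$ with
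\[
\|2^Pz_t/r_t-a_t\|_\infty\le2 .
\]
From $a_0,\dots,a_t$ alone it computes $A_t\in\Z^{N\times N}$, $c_t\in\Z^N$, and $c_t'\in\Z$, and we set $z_{t+1}=A_tz_t$. The \emph{result} of the run is $\sum_t(c_t\cdot z_t+c_t'r_t)$.
\end{definition}

\begin{lemma}\label{lem:zoom}
Suppose that the maps $(a_0,\dots,a_t)\mapsto(A_t,c_t,c_t')$ of a zooming procedure are given by Boolean circuits, with integers written in binary. In time polynomial in $N,T,P$, and the sizes of these circuits, one can construct a group circuit whose value at every $x\in[0,1]^n$ lies between the smallest and the largest result of a run on $x$.
\end{lemma}

The lemma applies to every procedure with polynomial running time. We stop the procedure at its time bound and convert it to Boolean circuits in the standard way. Its behavior on sequences that are not readings is immaterial.

\textit{Step 3}: Construct an exact and an approximating procedure. Let $q\ge1$ and $H\ge2$ be integers, and let $F:[0,1]^n\to[0,1]$ be continuous. A vector $g\in q^{-1}\Z^N$ with $\|qg\|\le H/2$ is \emph{active} at $x$ if $F(x)=g\cdot\hat x$. We call $F$ a \emph{$(q,H)$-function} if every point has an active vector. A \emph{piece oracle} returns an active vector at any given rational point. Put
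\[
\Hc=\{h\in\Z^N:\|h\|\le H\},\qquad Q=qNH^N,
\]
and define the cell of $x$ and its unavoidable error by
\begin{align*}
K(x)&=\{y\in[0,1]^n: h\cdot\hat y\ge0\text{ for all }h\in\Hc\text{ with }h\cdot\hat x\ge0\},\\
E(x)&=\sup\{e_F(p):p\in K(x)\cap\Q^n\}.
\end{align*}
In the next two lemmas, $F$ is a $(q,H)$-function. A procedure is \emph{efficient} if, given $n,q,H$, and a piece oracle, its number of rounds, precision, and running time are polynomial in $N+\log q+\log H$.

\begin{lemma}\label{lem:exact}
There is an efficient zooming procedure all of whose results on $x$ equal $F(x)$ whenever $E(x)<1/Q$.
\end{lemma}

\begin{lemma}\label{lem:approx}
There is an efficient zooming procedure all of whose results $y$ on $x$ satisfy $|y-F(x)|\le\max\{E(x),1/Q\}$.
\end{lemma}

The first procedure uses lattice reduction to find integer affine forms that are successively smaller at $x$, and expands $F$ in these forms. The second either finds an integer form of small value and uses it as a unit of measurement, or detects a nearby point of small denominator and rounds optimally there.

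\textit{Step 4}: Use the network to choose between the procedures. Let $q_0$ be the product of the denominators of the weights of $\Phi$, and set $q=q_0^L$. Scaling layer $\ell$ by $q_0^\ell$ shows that $q\Phi$ is realized by a network with integer weights, and hence by a group circuit of polynomial size. Multiplying bounds on the norms of its layers gives an integer $H\ge N2^b$, of bit length polynomial in $|\Phi|+b$, such that every activation pattern of $q\Phi$ yields a coefficient vector of norm at most $H/2$. Thus $F=\Phi$ is a $(q,H)$-function, and evaluating the activation pattern provides a polynomial-time piece oracle.

Apply Lemma~\ref{lem:zoom} to the procedures of Lemmas~\ref{lem:exact} and~\ref{lem:approx}, and clip the two outputs by $\sigma$, which cannot increase their errors. This gives group circuits with values $y_1,y_2\in[0,1]$ that retain the respective guarantees. Define
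\[
w=Q\,|y_1-\Phi(x)|,\qquad y=y_1+\max\{-w,\min\{w,y_2-y_1\}\}.
\]
Since $w=NH^N|qy_1-q\Phi(x)|$, the function $y$ has a group circuit of polynomial size. Its value lies between $y_1$ and $y_2$. We claim that
\begin{equation}\label{eq:pointwise}
|y-\Phi(x)|\le E(x)\qquad\text{for all }x\in[0,1]^n .
\end{equation}
If $E(x)<1/Q$, then $y_1=\Phi(x)$, so $w=0$ and $y=\Phi(x)$. Otherwise $|y_2-\Phi(x)|\le E(x)$. If $w\ge1$, then $y=y_2$. If $w<1$, then also $|y_1-\Phi(x)|<1/Q\le E(x)$. This proves~\eqref{eq:pointwise}.

Let $C$ be the MV circuit for $y=\sigma(y)$ provided by Lemma~\ref{lem:hats}. If $x$ lies in a $b$-polyhedron $R$, then $K(x)\subseteq R$, because the vectors defining $R$ belong to $\Hc$. By~\eqref{eq:pointwise} and~\eqref{eq:obstruction}, every MV term $\tau$ therefore satisfies
\[
\max_R|C-\Phi|\ \le\ \sup_{R\cap\Q^n}e_\Phi\ \le\ \max_R|\tau-\Phi| .
\]
Equality holds when $\tau$ is the term obtained by unfolding $C$. This completes the proof of Theorem~\ref{thm:main}. We have made no attempt to optimize the degree of the polynomial.

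\section{Existing results on the translation of ReLU networks into MV logic}\label{sec:review}

The Schauder hat method of Mundici~\cite{Mun94} builds a term from a unimodular triangulation on whose simplices the given function is affine. Rounding the values of $\Phi$ at the vertices of such a triangulation also produces a best uniform approximation. The triangulation has at least as many simplices as $\Phi$ has linear regions, and this number can be exponential in $|\Phi|$ already for $n=1$. The contribution of Theorem~\ref{thm:main} is to attain the optimum in polynomial size and time. Term lengths in one variable were studied by Aguzzoli~\cite{Agu}.

The algorithm of Zhang and B\"olcskei~\cite{ZB24} avoids enumerating regions. It starts from the expansion $\rho(t)=\sigma(t)+\sigma(t-1)+\cdots$, a unary code that also underlies Mundici's good sequences~\cite{CDM}. Their later substitution graphs~\cite{ZB26} retain shared subterms but start from the same conversion. Lemma~\ref{lem:hats} replaces the unary code by a binary one, whose weights are one-dimensional hat functions.

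Three recent translations use a different notion of equivalence. Preto and Finger~\cite{PF26}, who point out the blow-up in~\cite{ZB24}, work modulo satisfiability. For instance, they obtain the constant $1/2$ as the solution of $z=\lnot z$. Hanikov\'a and Jankovec~\cite{HJ26} give a polynomial-size translation from pointed lattice-ordered groups to MV logic that preserves satisfiability. Heiman, Kuusisto, and Turunen~\cite{HKT26} represent networks up to scaling in logics with rational truth constants. None of these devices is available in an MV circuit, which by~\eqref{eq:obstruction} can compute neither $1/2$ nor $x/2$.

Several ingredients of Steps 2 and 3 have precedents. Fearnley, Goldberg, Hollender, and Savani~\cite{FGHS} use medians to overcome failures of bit extraction in piecewise linear circuits. Integers encoded at a variable scale, together with shifted grids, are used in~\cite{VEF} to build $(\max,+,-)$ circuits in the context of linear optimization. Lemma~\ref{lem:zoom} is a simulation of the same kind, with failures controlled by gaps among the values of integer forms. Decomposing a vector scale by scale through lattice reduction~\cite{LLL} goes back to Frank and Tardos~\cite{FT}. The rule for discarding basis vectors in Appendix~\ref{app:exact} follows the integer relation algorithm of H\aa stad, Just, Lagarias, and Schnorr~\cite{HJLS}.

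\section{Division yields exponentially shorter formulae}\label{sec:sep}

Circuits cannot be replaced by terms in Theorem~\ref{thm:main}, since $\sigma(2^kx)$ has slope $2^k$ and hence requires length $2^k$. This obstruction applies equally to DMV and RMV terms. One might therefore still hope to remove divisions from a short DMV term at polynomial cost. We show that this is impossible.

\begin{theorem}\label{thm:sep}
For all sufficiently large $k$, there is a McNaughton function $f_k$ that is the truth function of a DMV term with $k^{O(1)}$ symbols, using no division other than $\delta_2$, whereas every MV term for $f_k$ has length greater than $2^{\sqrt k/2}$.
\end{theorem}

Let $k\ge4$, $m=3k^2$, and $\gamma=2^{-2k}$. The variables are $x_1,\dots,x_k,u_1,\dots,u_m$. We put $x_0=0$, $u_0=1$, and $u_{i,j}=u_{2ki+j}$ for $1\le j\le i\le k$. For $\beta\in\{0,1\}^k$, define
\[
U=\sum_{l=1}^m|2u_l-u_{l-1}|,\qquad
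\phi_\beta=u_m-U-\sum_{i=1}^k\Big|x_i-\sum_{j\le i}\beta_ju_{i,j}\Big| .
\]
Then $f_k=\max\{\rho(\phi_\beta):\beta_k=0\}$ is a McNaughton function. Let $p_\beta$ be the point with
\[
u_l=2^{-l},\qquad x_i=\gamma^i\sum_{j\le i}\beta_j2^{-j}.
\]
We have $\phi_\beta(p_\beta)=2^{-m}$, while $\phi_{\beta'}(p_\beta)\le2^{-m}-\gamma^k2^{-k}<0$ for $\beta'\ne\beta$. Consequently,
\begin{equation}\label{eq:alternate}
f_k(p_\beta)=2^{-m}(1-\beta_k).
\end{equation}

\subsection{A short formula with division}

Division makes it possible to read all the digits $\beta_j$ in parallel. Put $w_j=\gamma^j2^{-j}$ and $d_j=x_j-\gamma x_{j-1}$, so that $d_j(p_\beta)=\beta_jw_j$. Let $s_j=\rho(16d_j-7w_j)$ for $j<k$, let $s_k=0$, and set
\begin{gather*}
\pi_j=\rho(w_j-|4d_j-2w_j|),\\
\psi=u_m-U-\sum_{i=1}^k\Big|x_i-\sum_{j\le i}\min\{s_j,u_{i,j}\}\Big|-\sum_{j=1}^k\pi_j .
\end{gather*}
We claim that $\rho(\psi)=f_k$. Both sides vanish if $U\ge u_m$, so assume $U<u_m$. Summing the errors in the recursion $u_l\approx u_{l-1}/2$ gives $|u_l-2^{-l}|\le U/2$. Hence $U<2^{-m}+U/2$. With $\epsilon=2^{1-m}$, it follows that $u_m<\epsilon$ and $|u_l-2^{-l}|<\epsilon$. Note also that $8(k+1)\epsilon\le w_k\le w_j$.

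If $|d_j-w_j/2|<w_j/16$ for some $j$, then $\pi_j\ge3w_j/4>u_m$ and $\psi<0$. Otherwise, set $\beta_j=1$ precisely when $j<k$ and $d_j>w_j/2$. Then $s_j=0$ if $\beta_j=0$, and $s_j\ge2w_j\ge u_{i,j}$ if $\beta_j=1$. Thus $\psi=\phi_\beta-\sum_j\pi_j$, and in all cases $\rho(\psi)\le f_k$. Conversely, suppose that $\phi_\beta>0$ and $\beta_k=0$. Each $x_i$ is then within $(k+1)\epsilon$ of its value at $p_\beta$, so $|d_j-\beta_jw_j|\le w_j/4$. All $\pi_j$ vanish, the rule above recovers $\beta$, and $\psi=\phi_\beta$. The claim follows.

Write $\psi$ as a tree over the variables and $1$, with the operations addition, negation, $\rho$, and halving. With balanced sums, the tree has size $k^{O(1)}$ and $O(\log k)$ additions on each branch. A DMV term $\alpha$ \emph{represents $y$ at level $a$} if its value is $\frac12+2^{-a-1}y$. With $\frac12$ standing for $\delta_21$, a leaf $y$ is represented at level $0$ by $\frac12\oplus\delta_2y$. The terms
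\[
\lnot\alpha,\qquad(\alpha\odot\tfrac12)\oplus\tfrac12,\qquad\delta_2\alpha\oplus\delta_2\tfrac12
\]
represent $-y$, $\rho(y)$, and $y/2$ at level $a$. The last one also represents $y$ at level $a+1$, which lets us equalize levels. If $\alpha,\alpha'$ represent $y,y'$ at level $a$, then $\delta_2\alpha\oplus\delta_2\alpha'$ represents $y+y'$ at level $a+1$. None of these rules duplicates a subterm. Hence $\psi$ is represented at a level $a=O(\log k)$ by a term $\alpha$ of size $k^{O(1)}$. The $\oplus$-sum of $2^a$ copies of $\alpha\odot\alpha=2^{-a}\rho(\psi)$ is the required term for $f_k$.

\subsection{A lower bound without division}

We count linear pieces along an ordered family of inputs, in the spirit of Mulmuley's parametric method~\cite{Mul}. Order the points $p_\beta$ lexicographically by $\beta$, and let $\tau$ be an MV term for $f_k$ of length $L\le2^{\sqrt k/2}$.

\emph{Sign changes.} Let $\ell=c+\sum_ia_ix_i$ with $c\in\R$, $a_i\in\Z$, and $\sum_i|a_i|\le L$. If $\nu$ of the $a_i$ are nonzero, then the truth of $\ell(p_\beta)>0$ changes at most $2\nu\le2k$ times along the order. This is clear for $\nu=0$. Otherwise let $i$ be the first index with $a_i\ne0$, and group the points into blocks according to $(\beta_1,\dots,\beta_i)$. The quantity $c+a_ix_i$ is constant on each block and moves monotonically from block to block in steps of at least $\gamma^i2^{-k}$. The rest of $\ell$ ranges over an interval of length at most $L\gamma^{i+1}<\gamma^i2^{-k}$. Hence there is a block before which and after which the truth value is constant. On that block $x_i$ can be absorbed into $c$, and induction applies. Since the $u_l$ are the same at all $p_\beta$, the bound $2k$ also holds if $\ell$ involves these variables.

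\emph{Linear pieces.} Eliminate constants from $\tau$ and push negations to the variables. We obtain a binary tree with at most $L$ leaves and gates $\oplus,\odot$. For a subtree $\tau'$ with $L'$ leaves, consider partitions of the ordered points into intervals on each of which $\tau'$ agrees with an integer affine function whose variable coefficients have total magnitude at most $L'$. Let $B(\tau')$ be the least number of intervals. We show by induction that
\begin{equation}\label{eq:pieces}
B(\tau')\le(3kL^3)^{\lfloor\log_2L'\rfloor}.
\end{equation}
This holds for leaves. Otherwise descend from the root, always into a child with at least as many leaves as its sibling. This writes $\tau'=\tau_h$ with $h<L$, where $\tau_0$ is a literal, $\tau_i$ is $\tau_{i-1}\oplus\eta_i$ or $\tau_{i-1}\odot\eta_i$, and each $\eta_i$ has at most $L'/2$ leaves. The common refinement of the partitions for the $\eta_i$ has at most $\sum_iB(\eta_i)$ intervals. Fix one, and let $\ell_i$ be the affine function giving $\eta_i$ on it. Put $\mathcal F_0=\{\tau_0\}$, and let $\mathcal F_i$ be $\{1\}\cup(\mathcal F_{i-1}+\ell_i)$ or $\{0\}\cup(\mathcal F_{i-1}+\ell_i-1)$ according to the gate. Then $|\mathcal F_i|\le i+1$. The outcomes of the at most $L^2$ tests
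\[
\ell+\ell_i-1>0,\qquad \ell\in\mathcal F_{i-1},\quad1\le i\le h,
\]
determine a member of $\mathcal F_h$ that equals $\tau'$. All these functions obey the coefficient bound, as the $\eta_i$ have disjoint sets of leaves. Each test changes its outcome at most $2k$ times, so $3kL^2$ subintervals suffice. This proves~\eqref{eq:pieces}.

By~\eqref{eq:alternate}, the truth of $\tau(p_\beta)>0$ changes at every step of the order. Each interval for $\tau$ thus contains at most $2k+1$ points, and
\[
2^k\le(2k+1)(3kL^3)^{\log_2L}\le2^{3k/4+O(\sqrt k\log k)} .
\]
This fails for large $k$, which proves Theorem~\ref{thm:sep}.

\section{Extensions to the Approximate and Real Cases}\label{sec:ext}

\subsection{The Approximate Case}

A network trained on data generated by a formula will generally only approximate its truth function. Polynomially many bits of accuracy suffice to recover the function exactly.

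\begin{theorem}\label{thm:recover}
There are a polynomial $\kappa$ and a deterministic algorithm with the following property. Let $f:[0,1]^n\to[0,1]$ be a McNaughton function with coefficients of magnitude at most $2^b$, and let $\Phi$ be a ReLU network with rational weights such that $|\Phi-f|\le2^{-\kappa(n+b)}$ on $[0,1]^n$. Given $\Phi$ and $b$, the algorithm returns an MV circuit for $f$ in time polynomial in $|\Phi|+b$.
\end{theorem}

\begin{IEEEproof}
With $H=N2^{b+1}$, the function $f$ is a $(1,H)$-function and $E\equiv0$. By Lemmas~\ref{lem:hats}, \ref{lem:zoom}, and~\ref{lem:exact}, it suffices to implement a piece oracle for $f$ at rational points $\xi$ whose bit length is bounded by a fixed polynomial in $n+b$.

Let $\omega=(\alpha,\alpha^2,\dots,\alpha^n)$ with $\alpha=1/(H+2)$. By the rational root theorem, $h\cdot\hat\omega\ne0$ for all nonzero $h\in\Hc$. Put
\[
\xi'=\xi+\frac{\omega-\xi}{2NH\den(\xi)},\qquad \epsilon=\frac1{2NH\den(\xi')} .
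\]
At a rational point $p$, a nonzero value of an integer form has magnitude at least $1/\den(p)$. It follows that each nonzero $h\in\Hc$ has a constant nonzero sign on the half-open segment $(\xi,\xi']$ and on the box $\|y-\xi'\|_\infty\le\epsilon$. The points with these signs form a convex subset of the cube. By Lemma~\ref{lem:connected} in Appendix~\ref{app:exact}, applied with the zero subspace, a single vector $g$ is active on this set. By continuity, $g$ is active at $\xi$.

Choose $\kappa$ so that $2^{-\kappa(n+b)}<\epsilon/4$ for all queries. For $i\ge1$, the coefficient $g_i$ is the integer nearest to the difference quotient of $\Phi$ at $\xi'$ with step $\epsilon$ in coordinate $i$. Then $g_0$ is the integer nearest to $\Phi(\xi')-\sum_{i\ge1}g_i\xi_i'$.
\end{IEEEproof}

Some exponential accuracy is necessary for exact recovery. In the notation of Section~\ref{sec:sep}, the function $\rho(u_m-U)$ has $m$ variables and coefficients of magnitude at most $3$, is not identically zero, and never exceeds $2^{1-m}$.

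\subsection{The Real Case}

\begin{theorem}\label{thm:real}
If a McNaughton function $f$ is realized by a ReLU network with $s$ real weights of magnitude at most $2^b$, $b\in\mathbb N$, then $f$ has an MV circuit of size $(s+b)^{O(1)}$. The following measures of a McNaughton function are therefore bounded by fixed polynomials in one another:
\begin{enumerate}
\item the least size of an MV circuit, of a DMV circuit, and of an RMV circuit;
\item the least value of $s+b$ over ReLU networks with integer, with rational, and with real weights.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The integer affine functions that agree with $f$ on some open set suffice, by continuity, to describe $f$ everywhere. Each of them arises from an activation pattern of the network, so its coefficients have $O(s(b+\log s))$ bits. By induction over the layers, changing every weight by at most $\epsilon\le1$ changes the output on the cube by at most $2^{O(s(b+\log s))}\epsilon$. Rounding the weights to polynomially many bits thus gives a network to which Theorem~\ref{thm:recover} applies.

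Conversely, a circuit of size $s$ in any of the three logics is realized by a network with $O(s)$ layers of width $O(s)$ and weights of magnitude at most $2$. Indeed, $x\oplus y=1-\rho(1-x-y)$, the other connectives are affine, and $\rho$ passes earlier truth values on unchanged. For an MV circuit these weights are integers. Together with the first assertion, this bounds each measure polynomially in each of the others.
\end{IEEEproof}

Finally, let $\Phi:[0,1]^n\to[0,1]$ be any network with $s$ real weights of magnitude at most $2^b$. Rounding its weights, clipping its output, and applying Theorem~\ref{thm:main} gives an MV circuit of size polynomial in $s+b+\log(1/\epsilon)$ whose error on every $b$-polyhedron exceeds the infimum over MV terms by at most $\epsilon$.

\appendices

\section{Proof of Lemma~\ref{lem:hats}}\label{app:hats}

A bit $\beta$ is held \emph{at amplitude} $\lambda\in[0,1]$ if gates with values $\lambda$ and $\lambda\beta$ are available. The \emph{packet} $[\lambda;j]$, with weight $\lambda$ and integer label $j$, consists of $\lambda$ and the $k+2$ two's complement digits of $j$ at amplitude $\lambda$. If $\lambda=0$, the packet is the zero tuple and its label is immaterial. MV circuits can perform three operations.
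\begin{enumerate}
\item They can evaluate a Boolean circuit at amplitude $\lambda$ with constant overhead, using $y\wedge y'$ for AND and $\lambda\ominus y$ for NOT.
\item They can lower the amplitude to any available $\mu\le\lambda$ by $y\mapsto y\wedge\mu$.
\item They can merge two packets of total weight at most $1$ by componentwise $\oplus$, provided that the labels agree whenever both weights are positive.
\end{enumerate}
The \emph{code} of $t\in[-2^k,2^k]$ is the unique pair of packets $[\lambda_0;j_0]$, $[\lambda_1;j_1]$ such that $j_0$ is even, $j_1$ is odd, $\lambda_0+\lambda_1=1$, $t=\lambda_0j_0+\lambda_1j_1$, and $|j_0-j_1|=1$ if both weights are positive. Equivalently, each integer $j$ has weight $\rho(1-|t-j|)$. We compute the code of every gate with $O(k)$ MV gates, using Boolean circuits of size $O(k)$ to add, negate, and compare labels.

\emph{Inputs and negation.} The code of $t\in[0,1]$ is $[\lnot t;0]$, $[t;1]$. This covers the inputs and the constant $1$. To negate a number, negate both labels.

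\emph{ReLU.} Compute $\nu=\lambda_1\mathbf 1_{\{j_1<0\}}$. The odd packet of $\rho(t)$ is $[\lambda_1\ominus\nu;j_1]$. The even packet is the merge of $[\lambda_0;\rho(j_0)]$ and $[\nu;0]$. If both weights are positive, then $j_0\le j_1+1\le0$, so the labels agree.

\emph{Addition.} Let $t'$ have code $[\lambda_0';j_0']$, $[\lambda_1';j_1']$, and put $\nu=\lambda_0\wedge\lambda_1\wedge\lambda_0'\wedge\lambda_1'$. When $\nu>0$, call $(a,a')\in\{0,1\}^2$ \emph{mixed} if one of $j_a,j'_{a'}$ is the larger label of its code and the other is the smaller label of its code. This condition can be evaluated at amplitude $\nu$. Define
\[
\mu_{aa'}=(\lambda_a\odot\lambda'_{a'})\oplus\nu\mathbf 1_{\{(a,a')\text{ is mixed}\}} .
\]
If $\nu=0$, one summand is an integer, say $\lambda_a=1$. Then $\mu_{aa'}=\lambda'_{a'}$ for both $a'$, and the other two weights vanish. If $\nu>0$, let $\varphi,\varphi'\in(0,1)$ be the fractional parts of $t,t'$. The pair of smaller labels receives weight $\rho(1-\varphi-\varphi')$, and the pair of larger labels receives weight $\rho(\varphi+\varphi'-1)$. The mixed pairs receive
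\[
\rho(\varphi-\varphi')+\nu=\min\{\varphi,1-\varphi'\},\qquad
\rho(\varphi'-\varphi)+\nu=\min\{1-\varphi,\varphi'\},
\]
with sum $1-|\varphi+\varphi'-1|$.

In both cases $\mu_{aa'}\le\lambda_a\wedge\lambda'_{a'}$, so the packets $[\mu_{aa'};j_a+j'_{a'}]$ can be computed. Moreover, they give each integer $j$ total weight $\rho(1-|t+t'-j|)$. In particular, labels of equal parity and positive weight coincide. Merging the packet indexed by $00$ with that indexed by $11$, and $01$ with $10$, yields the code of $t+t'$.

\emph{Output.} We have $\sigma(t)=\lambda_0\mathbf 1_{\{j_0\ge1\}}\oplus\lambda_1\mathbf 1_{\{j_1\ge1\}}$. Finally, $k=s$ is admissible because each gate at most doubles the largest magnitude computed so far.

\section{Proof of Lemma~\ref{lem:zoom}}\label{app:zoom}

Let $2^\beta$ bound the magnitude of the integers produced by the Boolean circuits. Put $W=2^{P+1}(N2^\beta)^T$ and $G=NW^N$, and define
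\[
\theta_j=(4G^2)^{-j},\qquad j=1,\dots,2N^2+1 .
\]
The integers $1/\theta_j$ have polynomial bit length. Fix $x$, and let $\mathcal V$ be the set of nonzero numbers $|h\cdot\hat x|$ with $h\in\Z^N$ and $\|h\|_1\le W$. Call $j$ \emph{bad} if a quotient of two elements of $\mathcal V$ lies in $(\theta_j,2\theta_j)$.

\emph{At most $N^2$ indices are bad.} List the nonzero $h\in\Z^N$ with $\|h\|_1\le W$ in nondecreasing order of $|h\cdot\hat x|$, and select each vector that is linearly independent of its predecessors. This gives a basis $h_1,\dots,h_N$ of $\R^N$. Let $\mu_i=|h_i\cdot\hat x|$. Every listed $h$ is a combination of the vectors $h_1,\dots,h_i$ selected up to and including its position. By Cramer's rule and Hadamard's inequality, the coefficients have magnitude at most $W^N$. Thus $\mu_i\le|h\cdot\hat x|\le G\mu_i$. All quotients of elements of $\mathcal V$ therefore lie in at most $N^2$ intervals of the form $[\nu/G,\nu G]$ with $\nu>0$. Points in two different windows $(\theta_j,2\theta_j)$ have ratio greater than $G^2$, so each interval meets at most one window.

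\emph{One simulation.} For each $\theta=\theta_j$ we construct a group circuit that follows a run on $x$ whenever $j$ is not bad. In round $t$ it computes $r=\|z_t\|_\infty$ and holds each bit as $0$ or $r$. Boolean gates are evaluated by $\min\{y,y'\}$ and $r-y$.

Assume $r>0$. To read a coordinate $z$ of $z_t$, start with $a=-2^P$. For $i=P,P-1,\dots,0$, compute
\[
\ell=2^Pz-(a+2^i)r,\qquad y_i=\min\{r,\rho(\ell/\theta-r)\},
\]
and increase $a$ by $2^i$ if $y_i=r$. The circuit stores the product $ar$ and performs this update by adding $2^iy_i$. By induction along the run, $\ell$ and $r$ are values at $\hat x$ of integer forms of $\ell_1$-norm at most $W$. As $j$ is not bad, either $\ell\le\theta r$ and $y_i=0$, or $\ell\ge2\theta r$ and $y_i=r$. Hence $0\le2^Pz/r-a\le2^i+\theta$ after step $i$. The final $a$ is a valid coordinate of a reading, and the $y_i$ hold the binary digits of $a+2^P$.

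The circuit now evaluates the digits of $A_t,c_t,c_t'$. If $y$ holds a bit, the product of this bit with a number $z\in[-r,r]$ is
\[
\min\{\rho(z),y\}-\min\{\rho(-z),y\}.
\]
Doubling and adding such products gives $z_{t+1}=A_tz_t$ and $c_t\cdot z_t+c_t'r$. Since $r_{t+1}\le N2^\beta r$, the map $y\mapsto\min\{r_{t+1},N2^\beta y\}$ transfers the bits of all earlier readings to the next round. If some $r_t$ vanishes, all gates of that and later rounds vanish, and they contribute nothing to the result.

\emph{The median.} Output the median of the $2N^2+1$ simulations, computed by a sorting network of minima and maxima. For every $x$, more than half of the values are results of runs on $x$. The median therefore lies between two such results.

\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

We say that $h$ \emph{vanishes at} $\xi$ if $h\cdot\hat\xi=0$.

\begin{lemma}\label{lem:connected}
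Let $F$ be a $(q,H)$-function, let $X\subseteq[0,1]^n$ be convex, and let $\mathcal U\subseteq\R^N$ be a subspace containing every $h\in\Hc$ that vanishes at some point of $X$. Then all vectors active at points of $X$ are congruent modulo $\mathcal U$.
\end{lemma}
\begin{IEEEproof}
If $g,g'$ are active at the same point of $X$, then $q(g-g')\in\Hc$ vanishes there, so $g-g'\in\mathcal U$. The finitely many congruence classes of active vectors thus partition $X$ into disjoint relatively closed sets. As $X$ is connected, there is only one class.
\end{IEEEproof}

We use polynomial-time linear programming~\cite{Sch} and the following result of~\cite{LLL}. Given a basis of a lattice of rank $d$ in $\Q^{N+1}$, one can compute in polynomial time a basis $\omega_1,\dots,\omega_d$ whose Gram--Schmidt vectors $\omega_i^*$ satisfy
\begin{equation}\label{eq:lll}
\|\omega_j\|^2\le2^{i-1}\|\omega_i^*\|^2,\qquad 1\le j\le i\le d .
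\end{equation}
Put $S=2^NH$ and $J=2NS^N$. Take $T=N$, and let $P$ be least with $2^{P-1}>JNS^{N+1}$.

\emph{The state.} At the start of round $t$ the procedure holds a basis of $\Z^N$, divided into \emph{discarded} and \emph{retained} vectors. The retained vectors have norm at most $S$, form the rows of a matrix $B_t$, and generate a lattice $\Lambda_t$. We maintain $z_t=B_t\hat x$, padded with zeros, and ignore the padded coordinates of readings. Initially $B_0$ is the identity. Cramer's rule, applied to a nonsingular maximal square submatrix of $B_t$, gives
\begin{equation}\label{eq:cramer}
\|wB_t\|\le S\quad\Longrightarrow\quad\|w\|_\infty\le S^N .
\end{equation}

\emph{Shrinking the lattice.} Let $d$ be the rank of $\Lambda_t$. Given the reading $a_t$, compute a basis satisfying~\eqref{eq:lll} of
\[
\mathcal L=\{(wB_t,\ w\cdot a_t/J):w\in\Z^d\}.
\]
Let $d'$ be the largest index with $\|\omega_{d'}^*\|\le2H$, or $0$ if there is none. By~\eqref{eq:lll}, the vectors $\omega_1,\dots,\omega_{d'}$ have norm at most $S$. Deleting the last coordinate turns $\omega_1,\dots,\omega_d$ into a basis of $\Lambda_t$. Retain its first $d'$ vectors and discard the others. This defines $B_{t+1}$ and an integer matrix $A_t$ with $B_{t+1}=A_tB_t$.

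The rank decreases. Indeed, $\|a_t\|\ge2^P-2\ge2^{P-1}$, and the matrix $M=B_tB_t^{\mathsf T}$ has determinant at least $1$ and trace at most $NS^2$. Hence
\[
(\det\mathcal L)^2=\det(M)\Big(1+\frac{a_t^{\mathsf T}M^{-1}a_t}{J^2}\Big)\ge\frac{\|a_t\|^2}{J^2NS^2}>S^{2N},
\]
whereas $d'=d$ would give $\det\mathcal L\le S^N$. Every run therefore ends after some number $m$ of rounds, $1\le m\le N$, with all vectors of $\Lambda_m$ vanishing at $x$.

\emph{Points consistent with the readings.} Let $X_t$ consist of the $\xi\in[0,1]^n$ for which there are $\lambda_0,\dots,\lambda_t>0$ with
\[
\|2^PB_s\hat\xi-\lambda_sa_s\|_\infty\le2\lambda_s,\qquad s=0,\dots,t .
\]
This set is convex and contains $x$. We claim that
\begin{equation}\label{eq:capture}
\text{every }h\in\Hc\text{ that vanishes at some }\xi\in X_t\text{ belongs to }\Lambda_{t+1}.
\end{equation}
Suppose inductively that $h=wB_s\in\Lambda_s$ with $s\le t$. From $wB_s\hat\xi=0$ and~\eqref{eq:cramer} we get $|w\cdot a_s|\le2\|w\|_1\le J$. The corresponding vector of the lattice $\mathcal L$ of round $s$ thus has norm at most $\sqrt{H^2+1}\le2H$. A lattice vector whose last nonzero coefficient is that of $\omega_i$ has norm at least $\|\omega_i^*\|$. So this vector is a combination of $\omega_1,\dots,\omega_{d'}$, and $h\in\Lambda_{s+1}$.

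\emph{The result.} In round $t$, find a rational point of $X_t$ by maximizing $\min\{1,\lambda_0,\dots,\lambda_t\}$, which is a linear program. Ask the piece oracle for an active vector at this point, and expand it in the updated basis of $\Z^N$. Let $\alpha_h$ be its coefficient at each vector $h$ discarded in this round. Set $c_t'=0$, and choose the integer vector $c_t$ so that $c_tB_t=\sum_h\lfloor\alpha_h\rfloor h$. The procedure is efficient, because the bounds on $B_t$ and $a_t$, and hence on the bit length of the discarded vectors, do not grow with $t$.

Let $g$ be active at $x$. By~\eqref{eq:capture} and Lemma~\ref{lem:connected}, the oracle's answer in round $t$ is congruent to $g$ modulo the real span of $\Lambda_{t+1}$. Later rounds change only the basis of $\Lambda_{t+1}$. Thus $\alpha_h$ is the coefficient of $g$ at $h$ in the final basis. As $\Lambda_m$ vanishes at $x$,
\[
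F(x)=\sum_{h\text{ discarded}}\alpha_h\,h\cdot\hat x .
\]
The result of the run is the same sum with $\lfloor\alpha_h\rfloor$ in place of $\alpha_h$. It remains to show that all $\alpha_h$ are integers if $E(x)<1/Q$.

\emph{Integrality.} Let $V$ be the orthogonal complement of the set of vectors of $\Hc$ that vanish at $x$. The dual of the final basis consists of integer vectors. The dual vector $h^\vee$ of a discarded $h$ is orthogonal to $\Lambda_m$, so it lies in $V$ by~\eqref{eq:capture}, and $\alpha_h=g\cdot h^\vee$. It therefore suffices to show that $g$ takes integer values on $V\cap\Z^N$.

Let $y\in K(x)$. Then $\hat y\in V$, and a vector of $\Hc$ that vanishes somewhere on the half-open segment $[x,y)$ vanishes at $x$. Lemma~\ref{lem:connected} with $\mathcal U=V^\perp$, together with continuity, gives $F(y)=g\cdot\hat y$.

The cone generated by $\{\hat y:y\in K(x)\}$ is cut out by vectors of $\Hc$, including those expressing $0\le v_i\le v_0$. It is pointed, and it spans $V$ because it contains a neighborhood of $\hat x$ in $V$. By Cramer's rule, its extreme rays have integer generators with entries at most $H^{N-1}$. Choose a basis of $V$ among these generators. This basis and the integer points of its half-open parallelepiped generate the group $V\cap\Z^N$. Hence this group is generated by integer vectors $v=v_0\hat p$ with $p\in K(x)$ and $1\le v_0\le NH^{N}$.

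For such a vector, $\den(p)$ divides $v_0$ and $v_0F(p)=g\cdot v\in q^{-1}\Z$. If $g\cdot v$ were not an integer, we would have $E(x)\ge e_F(p)\ge1/(qv_0)\ge1/Q$. This completes the proof.

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

Along any segment, $F$ is piecewise given by active vectors, so $|F(x)-F(y)|\le NH\|x-y\|_\infty$. Put $\Gamma=2NH$ and $\delta=1/(4\Gamma Q^N)$. Take $T=2$, and let $P$ be least such that $\eta=2^{1-P}$ satisfies
\[
(2Q/\delta+NH)\,\eta\le1/(2Q).
\]
In particular, $\eta\le\delta$. Since $r_0=1$, the first reading provides a rational $\tilde x\in[0,1]^n$ with $\|x-\tilde x\|_\infty\le\eta$. By continued fractions~\cite{Sch}, compute integers $p_i,q_i$ with $1\le q_i\le Q$ such that $\epsilon_i=q_i\tilde x_i-p_i$ satisfies $|\epsilon_i|\le1/Q$. As $Q>1$, we have $0\le p_i\le q_i$. The piece oracle supplies the values of $F$ at rational points.

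\noindent\textit{Case 1:} $|\epsilon_i|\ge\delta$ for some $i$. Let $M$ be an integer nearest to $F(\tilde x)/\epsilon_i$, so that $|M|\le2/\delta$. Set $A_0=0$ and return $y=M(q_ix_i-p_i)$. Then
\[
|y-F(x)|\le|M|Q\eta+\tfrac12|\epsilon_i|+NH\eta\le1/Q .
\]

\noindent\textit{Case 2:} $|\epsilon_i|<\delta$ for all $i$. The point $p=(p_1/q_1,\dots,p_n/q_n)$ satisfies $\|x-p\|_\infty\le2\delta$ and $D:=\den(p)\le Q^n$. If $h\in\Hc$ and $h\cdot\hat p<0$, then $h\cdot\hat x\le-1/D+\Gamma\delta<0$. Hence $p\in K(x)$.

Let $M$ be an integer nearest to $DF(p)$, and put $e=M/D-F(p)$. Then $|e|=e_F(p)\le E(x)$. The entries of $v=D\hat p$ have greatest common divisor $1$, so the Euclidean algorithm gives $c\in\Z^N$ with $c\cdot v=M$. Subtracting $D$ from the $i$-th entry of $c$ and adding $v_i$ to its zeroth entry preserves this equation. We may thus assume that all entries but the zeroth lie in $[0,D)$.

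Choose $A_0$ so that $z_1=D\hat x-v$. Then $r_1=D\|x-p\|_\infty$ and $2\Gamma r_1\le1/Q$. Since $c\cdot\hat p-F(p)=e$, we have
\[
|c\cdot\hat x-F(x)-e|\le(nD+NH)\|x-p\|_\infty\le\Gamma r_1 .
\]
If $e\ge0$, return $y=c\cdot\hat x-\Gamma r_1$, which gives $y-F(x)\in[e-1/Q,e]$. If $e<0$, return $y=c\cdot\hat x+\Gamma r_1$, which gives $y-F(x)\in[e,e+1/Q]$. In both cases $|y-F(x)|\le\max\{|e|,1/Q\}\le\max\{E(x),1/Q\}$.

\end{document}
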